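# Complex ICA in arbitrary circular noise using a generalized uncorrelating transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized uncorrelating transform (GUT) of Ollila and Koivunen is a separating matrix for noise-free complex independent component analysis (ICA) under an independence property and distinct circularity coefficients. We construct a GUT that remains a separating matrix for invertible mixtures in additive noise of unknown distribution. The noise need only be independent of the sources and circular or, more generally, invariant under a known phase rotation. No moments are required. For almost every choice of its tuning vectors, the transform succeeds under a condition on the sources that is necessary for any method to cope with all such noise. The condition admits identically distributed sources and, in circular noise, all finite constellations. From $N$ observations with a fraction $\varepsilon$ of arbitrary outliers, the error is $O(\varepsilon+N^{-1/2})$, and the noise enters the bound only through a quantile $R$ of its norm. For zero-mean sources with all moments, whose cumulants first establish the condition at a finite order $\nu$, the transform attains the locally minimax rate $\min\{1,R^\nu(\varepsilon+N^{-1/2})\}$ for large $R$.

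**Keywords:** Blind source separation; Circular noise; Non-circular complex random vector; Minimax rate; Robustness

## 1. Introduction

Digital communications signals are non-circular, whereas thermal noise, clutter and interference with random carrier phase are commonly modelled as circular. Such disturbances are often impulsive and spatially dependent, and circularity may be all that is known about them. We ask when this knowledge suffices to identify the mixing system.

De Lathauwer and De Moor [2] and Eriksson and Koivunen [3] separated non-circular sources with the strong-uncorrelating transform (SUT), which diagonalizes the covariance and pseudo-covariance matrices. Ollila and Koivunen [1] replaced these by a general scatter and spatial pseudo-scatter matrix. Their main result [1, Theorem 3 and Corollary 2] says that the resulting GUT is a separating matrix if both matrices exist and are diagonal at vectors with independent components (Assumption A7) and the circularity coefficients are distinct (Assumption U1). This allows at most one circular source, no two identically distributed sources, and no noise.

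Gaussian noise can be removed with cumulants or derivatives of the log-characteristic function [5,6]. Bonhomme and Robin [7] allow non-Gaussian noise with finite fourth moments and restricted dependence between sensors. For a circular vector, cumulants with unequal numbers of conjugated and unconjugated arguments vanish [8], so they too can be used if enough moments exist. The heavy-tailed methods of [9,10] concern the noise-free model. We know of no earlier ICA result for arbitrary circular noise without moments.

We extend the separation theorem of [1] to such noise, and find the exact condition on the sources under which this is possible (Theorem 2). Neither A7 nor U1 is assumed: both follow from the construction for almost all tuning vectors. We then prove a finite-sample bound that is uniform over all noise distributions of a given level (Theorem 3). For zero-mean sources with all moments and finite separation order, its dependence on the noise level, the sample length and the outlier fraction is optimal (Theorem 4).

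Several ideas are borrowed. Separation by Hessians of the log-characteristic function is due to Yeredor [4]. Cancelling unknown symmetric errors through the phase of the characteristic function was used by Delaigle and Hall [11] for deconvolution and by Nghiem, Byrd and Potgieter [12] for regression. Our handling of functional equations follows the Darmois–Skitovich tradition [13]. The lower bound uses moment matching, as in [14].

Section 2 collects preliminaries, and Section 3 gives the transform, its properties and an algorithm. The separation theorem is in Section 4 and the performance analysis, which is entirely theoretical, in Section 5. Section 6 treats communications signals and an unknown number of sources, and Section 7 sums up. Auxiliary results and proofs are in Appendices A and B.

## 2. Complex matrices and random vectors: preliminaries

### 2.1. Notations

We write $j$ for the imaginary unit and $H,T,*$ for conjugate transpose, transpose and conjugate. The norm $\|\cdot\|$ is Euclidean or spectral. Two matrices are *essentially equal* if they differ only by the order and non-zero complex scaling of their rows. The vector of Wirtinger derivatives $\partial/\partial t_k^*$ is $\bar\partial$. For $p,q\in\mathbb C^2$, with coordinates indexed by $0,1$, put $p\wedge q=p_0q_1-p_1q_0$. Throughout, $d\ge2$.

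### 2.2. Pairs of complex symmetric matrices

Call a pair $(P_0,P_1)$ of complex symmetric $d\times d$ matrices *simple* if $\det(\beta_0P_1-\beta_1P_0)$ has exactly $d$ distinct roots $\beta$ on the complex projective line. The following fact is standard (cf. [15]).

**Lemma 1.** *A pair is simple if and only if there is an invertible $W$ with*
$$WP_bW^T=\operatorname{diag}(p_{ib}),\quad b=0,1,\tag{1}$$
*where the vectors $p_i=(p_{i0},p_{i1})$ satisfy $p_i\wedge p_k\ne0$ for $i\ne k$. The matrix $W$ is then the essentially unique invertible matrix diagonalizing both, and its rows are the transposed null vectors at the $d$ roots.*

### 2.3. Asymmetry of a complex random vector

Fix $\omega\ne1$ with $|\omega|=1$. A random vector (r.v.) $e$ is *invariant* if $\omega e\sim_d e$. If $\omega$ is not a root of unity, invariance is the same as circularity. The choice $\omega=j$ also admits QPSK interference, and $\omega=-1$ admits every symmetric r.v.

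Let $\phi_z(t)=E\exp(j\operatorname{Re}t^Hz)$. On any ball about $0$ where $\phi_z$ has no zeros, let $\psi_z$ be its continuous logarithm with $\psi_z(0)=0$, and put
$$L_z(t)=\psi_z(t)-\psi_z(\omega t).$$
This function is additive over independent summands and vanishes for invariant r.v.'s. Moreover,
$$L_{Mz}(t)=L_z(M^Ht),\qquad L_z(-t)=L_z(t)^*,\qquad \int_0^{2\pi}L_z(\exp(j\theta)t)\,d\theta=0.\tag{2}$$

**Definition 1.** If $s$ is scalar and $L_s$ equals a polynomial in $(u,u^*)$ near $0$, the *asymmetry degree* $\deg s$ is the degree of this polynomial, taken as $0$ for the zero polynomial. Otherwise $\deg s=\infty$.

By (2), the linear part of such a polynomial is $j\operatorname{Re}(u^*c)$ for some $c$. It is removed by subtracting $c/(1-\omega^*)$ from $s$. The quadratic part has the form $2\operatorname{Re}(cu^{*2})$.

A circular variable has degree $0$, and a non-circular Gaussian with non-zero pseudo-variance about its mean has degree $2$ if $\omega^2\neq1$. The usual non-Gaussian models have infinite degree.

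**Lemma 2.** *Suppose $\omega$ is not a root of unity. Then $\deg s=\infty$ if*

- *(a) $s$ is bounded and not circular about any point; or*
- *(b) $s$ is non-Gaussian with independent real and imaginary parts, one of which may be constant; or*
- *(c) $s$ is non-Gaussian, elliptically distributed and not circular about its centre.*

## 3. Generalized uncorrelating transform

### 3.1. Definition

Given a positive definite Hermitian $C$ and a complex symmetric $P$, a GUT matrix is a matrix $W$ with $WCW^H=I$ and $WPW^T=\operatorname{diag}(\lambda_i)$, $\lambda_i\ge0$. The $\lambda_i$ are the circularity coefficients. Under U1, the GUT matrix is essentially unique [1, Section 3.2].

Without moments $L_z$ need not be differentiable, so we put the derivatives on a window. Let $t_{\mathbb R}\in\mathbb R^{2d}$ list the real and imaginary parts of $t$. For $\zeta\in\mathbb C^{2d}$ set
$$\kappa_\zeta(t)=\exp\Big(\zeta^Tt_{\mathbb R}-\frac1{1-\|t\|^2}\Big)\quad\text{for }\|t\|<1,$$
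and $\kappa_\zeta=0$ elsewhere.

**Definition 2.** Fix tuning vectors $\zeta_0,\zeta_1$ and a radius $\rho>0$ such that $\phi_z$ has no zeros in $\|t\|\le\rho$. The *windowed pseudo-scatter matrices* are
$$P_b(z)=\int L_z(\rho t)\,\bar\partial\bar\partial^T\kappa_{\zeta_b}(t)\,dt,\qquad b=0,1.\tag{3}$$
The *windowed scatter matrix* $C(z)$ is a positive definite solution of
$$C=P_0C^{-T}P_0^H+P_1C^{-T}P_1^H.\tag{4}$$
The *windowed GUT* is the GUT of $(C,P_0)$.

Every sufficiently small radius is allowed, whatever the distribution of $z$. Equation (4) is a symmetric form of operator scaling [16].

### 3.2. Properties: existence, uniqueness and equivariance

**Theorem 1.** *Let $(P_0,P_1)$ be simple, and scale $W$ in (1) so that $\|p_i\|=1$ and $p_{i0}\ge0$. Then $C=W^{-1}W^{-H}$ is the unique positive definite solution of (4), and $W$ is a GUT matrix of $(C,P_0)$ with $\lambda_i=p_{i0}$.*

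Replace $z$ by $Mz$, with $M$ invertible, and each window $\kappa(t)$ by $|\det M|^2\kappa(M^Ht)$. A change of variables turns $P_b$ into $MP_bM^T$, and hence $C$ into $MCM^H$.

This is weaker than the equivariance in [1], since the windows move with the data. Some relaxation is needed, because U1 fails for all the functionals of [1] when two sources are identically distributed. Corollary 2 below gives exactly equivariant estimators.

### 3.3. Algorithm

Let $\ell(w)$ be the principal logarithm of $\max\{\operatorname{Re}w,1/4\}+j\operatorname{Im}w$. Given $z_1,\dots,z_N$:

- (a) Let $\hat\rho$ be the largest $\rho\in\{1,\frac12,\frac14,\dots\}$ for which at least $80\%$ of the observations satisfy $\|z_n\|\le1/(2\rho)$.
- (b) With $\hat\phi$ the empirical characteristic function, compute $\hat P_0,\hat P_1$ from (3), using $\hat\rho$ and $\hat L(t)=\ell(\hat\phi(t))-\ell(\hat\phi(\omega t))$.
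- (c) Solve the generalized eigenproblem of $(\hat P_0,\hat P_1)$ to obtain $\hat W$ and $\hat C$ as in Theorem 1. If the pair is not simple, set $\hat W=\hat C=I$.

Thus two matrix integrals and one eigenproblem suffice, and (4) is never iterated.

## 4. Application to ICA

### 4.1. Noisy complex-valued ICA model

We observe
$$z=As+e.\tag{5}$$
Here $A=(a_1\cdots a_d)$ is invertible, the sources $s_i$ are independent, and $e$ is invariant and independent of $s$. The noise may include any number of circular interferers. A *separating matrix* is a matrix essentially equal to $A^{-1}$. Its output is a copy of $s$ plus filtered noise.

Our condition on the sources is:

**D1** Every source has asymmetry degree at least $2$, and at most one has degree exactly $2$.

### 4.2. GUT is a separating matrix

**Theorem 2.** *For given $A$ and source distributions, the following are equivalent.*

1. *D1 holds.*
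2. *For each $\rho$ such that $\phi_{As}$ has no zeros in $\|t\|\le\rho$, almost every $(\zeta_0,\zeta_1)$ has the following property. For every invariant noise with $\phi_e\neq0$ on this ball, the pair $(P_0(z),P_1(z))$ is simple and does not depend on the noise, U1 holds, and the windowed GUT is a separating matrix.*
3. *For every invariant noise $e$ and every other representation $As+e\sim_d A's'+e'$ of the form (5), $A'^{-1}$ is essentially equal to $A^{-1}$.*

*If D1 fails, statement 3 fails even with $s'$ distributed as a translate of $s$.*

The condition on $\phi_e$ excludes no noise distribution, as it holds for all small $\rho$.

**Example 1.** Let $A=I$, let the sources have finite variances, and let $e$ be circular Gaussian with a non-diagonal covariance matrix. No separating matrix whitens $z$, so the SUT fails. The windowed GUT succeeds under D1.

**Example 2.** Let the sources be QPSK and 8-PSK. Each is unchanged in distribution when multiplied by $j$, which reverses the sign of the corresponding diagonal entry of any spatial pseudo-scatter matrix. Both circularity coefficients therefore vanish for every pair in [1] satisfying A7, even without noise. By Lemma 2(a), the windowed GUT separates these sources in any circular noise.

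Without noise, the theorem of [1] also allows one circular source or several non-circular Gaussian sources. By Theorem 2, no method handles those cases for all invariant noises. The two results can nevertheless be combined without knowing whether noise is present.

**Corollary 1.** *Let $W^\circ$ be any GUT functional of [1]. Use $W^\circ$ if it exists, satisfies U1 and yields independent components, and use the windowed GUT otherwise. The result is a separating matrix under the hypotheses of [1, Corollary 2]. For almost all tuning vectors, it is also a separating matrix in model (5) under D1.*

## 5. Performance analysis

### 5.1. Setup

Let $z_n=As_n+e_n$, $n=1,\dots,N$, where the source vectors are i.i.d. The noise vectors are invariant, independent of each other and of the sources, but need not be identically distributed. The noise has *level* $R$ if
$$N^{-1}\sum_n\Pr(\|e_n\|\le R)\ge0.9.$$
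After seeing the sample, an adversary may replace at most $\varepsilon N$ observations by arbitrary vectors.

We measure the largest residual cross-talk,
$$\operatorname{err}(W,A)=\min\Big\{1,\ \min_\pi\max_{i\ne k}\frac{|[WA]_{\pi(i)k}|}{|[WA]_{\pi(i)i}|}\Big\}.$$
Here $\pi$ runs over permutations, and a ratio with zero denominator is infinite.

The proof of Theorem 2 shows that $P_b(z)=A\operatorname{diag}(p_{ib})A^T$. For these unnormalized vectors $p_i$, define
$$\gamma(\rho)=\min_{i\ne k}\frac{|p_i\wedge p_k|}{\max\{\|p_i\|,\|p_k\|\}}.\tag{6}$$
Call $\rho\in\{1,\frac12,\dots\}$ *admissible* if $|\phi_{As}|\ge1/4$ on $\|t\|\le\rho$. Let $\rho_R$ be the largest power of $2$ not exceeding $1/(4R)$. Let $\Gamma(R)$ be the minimum of $1$ and the numbers $\gamma(\rho)\rho_R/\rho$ over admissible $\rho\ge\rho_R$. None of these quantities depends on the noise distribution.

### 5.2. Results

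**Theorem 3.** *Assume D1, and let $R\ge1$ satisfy $\Pr(\|As\|\le R)\ge0.95$. Then $\Gamma(R)>0$ for almost every $(\zeta_0,\zeta_1)$. For such tuning vectors, every noise of level $R$ and every $\alpha\in(0,1)$,*
$$\operatorname{err}(\hat W,A)\le\frac K{\Gamma(R)}\Big(\varepsilon+\sqrt{\frac{\log(4/\alpha)}N}\Big)$$
*with probability at least $1-\alpha$, whatever the adversary does. One may take*
$$K=\max\{25,\,40\sqrt d\,M_0\|A^{-1}\|^2\},\qquad M_0=2\sum_{b=0}^1\int\|\bar\partial\bar\partial^T\kappa_{\zeta_b}\|\,dt.$$

For exact equivariance, scan the observations in order and collect the first $d$ linearly independent ones as the columns of $F$. Run the algorithm on $F^{-1}z_n$ for the subsequent observations, obtaining $C',P_0',W'$.

**Corollary 2.** *The estimators $FC'F^H$ and $FP_0'F^T$ are equivariant under invertible linear transformations of the sample, and $W'F^{-1}$ is a GUT matrix of this pair. For i.i.d. observations from (5) under D1, and almost all tuning vectors, its error is $O_P(N^{-1/2})$.*

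We next determine the cost of strong noise. For sources with all moments, let the *separation order* $\nu$ be the least integer such that the order-$\nu$ Taylor polynomials of the $L_{s_i}$ all have degree at least $2$, with at most one of degree exactly $2$. Then $\nu\ge3$, and $\nu<\infty$ implies D1.

The coefficient of $u^{*a}u^b$ in $L_{s_i}$ is a non-zero constant times $1-\omega^{b-a}$ times the joint cumulant of $a$ copies of $s_i$ and $b$ copies of $s_i^*$. So $\nu$ can be read off from the cumulants.

**Theorem 4.** *Suppose the sources have zero mean, moments of all orders, and $\nu<\infty$. For almost every $(\zeta_0,\zeta_1)$ there are a neighbourhood $\mathcal A$ of $A$ and constants $c,K',R_1>0$ such that the following holds for all $R\ge R_1$, $N\ge1$ and $\varepsilon\in[0,1]$.*

*(a) For every mixing matrix $A'\in\mathcal A$, every noise of level $R$ and every adversary, with probability at least $1-\alpha$,*
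$$\operatorname{err}(\hat W,A')\le K'R^\nu\Big(\varepsilon+\sqrt{\frac{\log(4/\alpha)}N}\Big).$$

*(b) Let $\tilde W$ be any estimator, even one that knows $R$, $\varepsilon$ and the source distributions. There are $A'\in\mathcal A$, an i.i.d. invariant noise of level $R$ and an adversary for which, with probability at least $3/8$,*
$$\operatorname{err}(\tilde W,A')\ge c\min\{1,R^\nu(\varepsilon+N^{-1/2})\}.$$

The algorithm attains this rate without knowing $R$, $\varepsilon$, $\nu$ or the source distributions. We make no claim about how the constants grow with $d$.

## 6. Communications example

Let the noise be circular, with $\omega$ not a root of unity. For $M$-PSK sources with $M\ge3$, the cumulant of type $(a,b)$ vanishes unless $M$ divides $a-b$, and that of type $(M,0)$ is $Es_i^M\ne0$. Hence $\nu=M$. For BPSK sources, $\nu=4$. By Theorem 4, a small fixed error without outliers requires a sample length of order exactly $R^8$ for BPSK or QPSK, and $R^{16}$ for 8-PSK.

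The array example of [1, Section 6] has three sensors, a BPSK signal, an 8-QAM signal, a circular Gaussian signal and circular noise. The last two merge into $e$, leaving fewer sources than sensors. The next result covers this case, as well as that of more sources than sensors.

For $r\ge3$, let $\hat M_r$ have the $d^r$ columns $\int\hat L(\hat\rho t)\bar\partial^{\otimes r}\kappa_\zeta\,dt$, with the $\zeta$'s drawn independently from a density. Draw $x,y\in\mathbb C^d$ in the same way. The following steps combine higher derivatives, as in [5,17], with the shift argument of ESPRIT [18].

- (a′) Let $\hat m_r$ count the singular values of $\hat M_r$ above $N^{-1/4}$. Take the first $r\in\{3,\dots,N\}$ with $\hat m_r=\hat m_{r+1}$, and call this value $\hat m$.
- (b′) Split the matrix of the leading $\hat m$ left singular vectors of $\hat M_{r+1}$ into $d$ consecutive row blocks $U_k$. Put $E_k=(\sum_lx_lU_l)^+U_k$, where $+$ denotes the pseudo-inverse.
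- (c′) In an eigenbasis of $\sum_ky_kE_k$, take the $i$th diagonal entries of $E_1,\dots,E_d$ as the coordinates of $\hat a_i$.

If a step is undefined, the output is arbitrary.

**Theorem 5.** *Consider i.i.d. observations of $z=\sum_{i=1}^ma_is_i+e+g$, with $m\ge1$ unknown and all terms independent. Suppose the $a_i$ are non-zero and pairwise non-collinear, every $\deg s_i=\infty$, $e$ is invariant, and $g$ is any Gaussian r.v. Then, for almost all draws, $\Pr(\hat m=m)\to1$ and, after relabelling,*
$$\hat a_i=a_i/(x^Ta_i)+O_P(N^{-1/2}).$$
*Conversely, for any source distribution of finite degree and all large $m$, two such mixtures of $m$ copies of it can have different sets of column directions and, with suitable invariant noises, the same distribution.*

## 7. Conclusions

The separation theorem for the GUT extends to arbitrary additive circular noise, with no moment assumptions, precisely when D1 holds. The estimator still comes from a single eigenproblem, and its error bound is linear in the fraction of arbitrary outliers. For zero-mean sources with all moments and finite separation order, its rate is locally minimax at high noise levels.

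## Appendix A. Auxiliary results

Derivatives of continuous functions are taken in the sense of distributions. Let $a\neq0$, and let $h$ be continuous near the disc $|u|\le\rho\|a\|$. The chain rule gives $\bar\partial[h(a^Ht)]=a(\bar\partial h)(a^Ht)$. Therefore
$$\int h(\rho a^Ht)\bar\partial^{\otimes r}\kappa_\zeta\,dt=p(\zeta)\,a^{\otimes r},\qquad p(\zeta)=(-\rho)^r\big\langle(\bar\partial^rh)(\rho a^H\cdot),\kappa_\zeta\big\rangle.\tag{A.1}$$

**Lemma 3.**

- *(a) The functions $p$ in (A.1) are entire. For fixed $\rho$ and $r$, a linear relation among them implies the same relation among the distributions $(\bar\partial^rh)(\rho a^Ht)$ on $\|t\|<1$.*
- *(b) Let $h(-u)=h(u)^*$, and let $h$ have mean zero on circles about $0$. If $\bar\partial^rh=0$ near $0$, then $h$ is a polynomial near $0$. If $\bar\partial^2h$ is constant near $0$, then $h$ is there a polynomial of degree at most $2$, and of degree at most $1$ if the constant is zero.*
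- *(c) If $f,g$ are linearly independent entire functions, then $|f(\zeta_0)g(\zeta_1)|\ne|f(\zeta_1)g(\zeta_0)|$ for almost every $(\zeta_0,\zeta_1)$.*

**Proof.** (a) Up to a constant, $p$ is the Fourier–Laplace transform of the compactly supported distribution $\kappa_0\cdot(\bar\partial^rh)(\rho a^H\cdot)$. The transform is injective, and $\kappa_0>0$ on the open ball.

(b) By conjugation, $\partial^rh$ is constant whenever $\bar\partial^rh$ is, and zero whenever $\bar\partial^rh$ is. In the first case all derivatives of order $2r-1$ therefore vanish. In the second all third derivatives vanish. If the constant is zero, the quadratic part is a multiple of $|u|^2$, which the circle means force to be zero.

(c) The difference of the squared moduli is real analytic. If it vanished identically, $|f/g|$ would be constant on an open set. Then $f/g$ would be constant by the open mapping theorem. ∎

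The next lemma is a Gershgorin argument for pencils (cf. [19]). The norm $\|\cdot\|_\infty$ is the maximum absolute row sum.

**Lemma 4.** *Let $Q_b=\operatorname{diag}(p_{ib})+\Delta_b$ be symmetric, let $\gamma>0$ be given by (6), and suppose $\|\Delta_0\|_\infty+\|\Delta_1\|_\infty\le\delta\le\gamma/4$. Then $(Q_0,Q_1)$ is simple, and its diagonalizer $W$ satisfies $\operatorname{err}(W,I)\le2\delta/\gamma$.*

**Proof.** Represent projective points by unit vectors $\beta$, and let $D_i=\{\beta:|\beta\wedge p_i|\le\delta\}$. The identity
$$(p_i\wedge p_k)\beta=(\beta\wedge p_k)p_i-(\beta\wedge p_i)p_k$$
gives $|\beta\wedge p_k|\ge\gamma-\delta$ for $\beta\in D_i$ and $k\ne i$. So the non-empty closed sets $D_i$ are disjoint, and by connectedness they do not cover the projective line.

Let $(\beta_0Q_1-\beta_1Q_0)w=0$, with $|w_i|=\max_k|w_k|=1$. Then $|\beta\wedge p_k||w_k|\le\delta$ for every $k$. Hence $\beta\in D_i$, and $|w_k|\le\delta/(\gamma-\delta)\le2\delta/\gamma$ for $k\ne i$.

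The same holds with $\theta\Delta_b$ in place of $\Delta_b$, for $0\le\theta\le1$. The determinant is thus a non-zero form of degree $d$ whose roots move continuously within $\bigcup_iD_i$. Each $D_i$ contains exactly one root at $\theta=0$, and hence also at $\theta=1$. ∎

**Lemma 5.** *If $L_X$ and $L_{X'}$ equal the same polynomial near $0$, there are invariant noises $e,e'$, independent of $X,X'$, with $X+e\sim_dX'+e'$.*

**Proof.** Let the polynomial $q$ have degree at most $k$, and put $\xi=\exp(2\pi j/(k+1))$. By (2), $\theta\mapsto q(\exp(j\theta)t)$ is a trigonometric polynomial of degree at most $k$ with mean zero. Hence $\sum_{l=0}^kq(\xi^{-l}t)=0$. The sum $Y=\sum_{l=1}^k\xi^lX_l$, formed from independent copies of $X$, therefore has $L_Y=-q$ near $0$.

Let $e_0$ be circular, with characteristic function supported in a ball on which these identities hold. The normalized self-convolution of a small radial bump is such a characteristic function. Using independent copies throughout, put
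$$e=X'+Y+e_0,\qquad e'=X+Y+e_0.$$
Both characteristic functions are unchanged by $t\mapsto\omega t$ inside the ball and vanish outside it. Both $X+e$ and $X'+e'$ have characteristic function $\phi_X\phi_{X'}\phi_Y\phi_{e_0}$. ∎

## Appendix B. Proofs

**Proof of Lemma 1.** If (1) holds, the determinant is a non-zero multiple of $\prod_i(\beta\wedge p_i)$. So the pair is simple exactly when the $p_i$ are pairwise independent. The null space at $\beta=p_i$ is then spanned by the $i$th transposed row of $W$, which gives uniqueness.

Conversely, let the pair be simple and write $P(\beta)=\beta_0P_1-\beta_1P_0$. Choose a non-root $\beta'$ and another projective point $\beta''$. The null vectors $w_i$ at the roots are eigenvectors of $P(\beta')^{-1}P(\beta'')$ with distinct eigenvalues, so they form a basis. For $i\ne k$, the linear form $\beta\mapsto w_k^TP(\beta)w_i$ vanishes at two distinct roots, by symmetry. It is therefore zero, which proves (1). ∎

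**Proof of Lemma 2.** Suppose $h=L_s$ is a polynomial near $0$.

(a) The identity $\phi_s(u)=\phi_s(\omega u)\exp h(u)$ extends to complex values of $(\operatorname{Re}u,\operatorname{Im}u)$. On each complex line through $0$, $\exp h$ is an entire quotient of entire functions of order at most one, so it has order at most one. Thus $h$ has degree at most $1$. A translate of $s$ then has $h=0$, and by analyticity it is circular. This is a contradiction.

For (b) and (c), note that $h$ has no monomial $|u|^{2l}$, by (2). Dividing each coefficient by the appropriate non-zero factor $1-\omega^{a-b}$ gives a polynomial $Q$ with $h(u)=Q(u)-Q(\omega u)$. Then $\psi_s-Q$ is unchanged by $\omega$, and hence radial:
$$\psi_s(x+jy)=G(x^2+y^2)+Q(x+jy)\quad\text{near }0.$$

(b) Independence gives $\psi_s(x+jy)=\psi_s(x)+\psi_s(jy)$. So $G(a+b)-G(a)-G(b)$ is a polynomial in $a=x^2$ and $b=y^2$. Applying $\partial_a\partial_b$ shows that $G$ is a polynomial on some interval $[0,\delta)$.

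(c) After centring and rotating, $\psi_s(x+jy)=f(c_1x^2+c_2y^2)$ with $c_1>c_2\ge0$. So $f(c_1a+c_2b)-G(a+b)$ is a polynomial. Applying $\partial_a-\partial_b$ shows that $f$ is a polynomial on some $[0,\delta)$.

In both cases $\psi_s$ is a polynomial near $0$. A characteristic function that equals the exponential of a polynomial near $0$ does so everywhere, and is Gaussian by Marcinkiewicz's theorem [20, Chapter 7]. Applied to each real projection of $s$, this gives a contradiction. ∎

**Proof of Theorem 1.** Equation (4) is preserved by $P_b\mapsto WP_bW^T$, $C\mapsto WCW^H$. So assume that the $P_b$ are diagonal with $\|p_i\|=1$. Then $C=I$ is a solution.

The map $\Phi(X)=\sum_bP_bXP_b^H$ multiplies entry $(i,k)$ by $p_k^Hp_i$. This factor is $1$ on the diagonal and has modulus less than $1$ off it. Let $C=\Phi(C^{-T})$ be positive definite. Applying $\Phi$ blockwise,
$$\begin{pmatrix}C^{-T}&I\\I&C^T\end{pmatrix}\succeq0\quad\Longrightarrow\quad\begin{pmatrix}C&I\\I&\Phi(C^T)\end{pmatrix}\succeq0.$$
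Hence $C^{-1}\preceq\Phi(C^T)$. In Frobenius norm,
$$\|C\|_F\le\|C^{-1}\|_F\le\|\Phi(C^T)\|_F\le\|C\|_F.$$
Equality in the last step forces $C$ to be diagonal. Then (4) reads $C=C^{-1}$, so $C=I$. ∎

**Proof of Theorem 2.** Write $h_i=L_{s_i}$. On a ball where $\phi_z\neq0$ we have $L_e=0$, so
$$L_z(t)=\sum_ih_i(a_i^Ht).$$
By (A.1) with $r=2$,
$$P_b(z)=A\operatorname{diag}(p_i(\zeta_b))A^T,\tag{B.1}$$
where the entire functions $p_i(\cdot)$ do not depend on the noise.

*1 implies 2.* Suppose $c_ip_i(\cdot)+c_kp_k(\cdot)\equiv0$ with $i\ne k$ and $c_i\ne0$. By Lemma 3(a),
$$c_i\bar\partial^2h_i(u_i)+c_k\bar\partial^2h_k(u_k)=0$$
near $0$, where $u_i=a_i^Ht$ and $u_k=a_k^Ht$ are independent coordinates. Both terms are therefore constant. By Lemma 3(b), $\deg s_i\le1$ if $c_k=0$, and both degrees are at most $2$ otherwise. Either case contradicts D1.

So the functions $p_i(\cdot)$ are pairwise linearly independent. By Lemma 3(c), $|p_{i0}p_{k1}|\ne|p_{i1}p_{k0}|$ for all $i\ne k$ and almost all tuning vectors. The pair is then simple, and the numbers $\lambda_i=|p_{i0}|/\|p_i\|$ are distinct. By (B.1), Lemma 1 and Theorem 1, the GUT is essentially $A^{-1}$.

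*2 implies 3.* Choose $\rho$ small and tuning vectors as in statement 2. Formula (B.1) holds for both representations. Thus $A^{-1}$ and $A'^{-1}$ diagonalize the same simple pair, and Lemma 1 applies.

*3 implies 1.* Suppose D1 fails. Write $s=s^\circ+\mu$, with $\mu$ chosen to remove the linear parts for the sources of degree at most $2$. Now let $h_i=L_{s_i^\circ}$. There are two cases.

If some $h_i$ vanishes near $0$, choose $k\ne i$ and replace $a_i$ by
$$a_i(\tau)=a_i+\tau a_k.\tag{B.2}$$
Otherwise two sources have $h_i=2\operatorname{Re}(c_i^2u^{*2})$ and $h_k=2\operatorname{Re}(c_k^2u^{*2})$ near $0$, with $c_ic_k\ne0$. Replace their columns by
$$a_i(\tau)=a_i\cos\tau+\frac{c_k}{c_i}a_k\sin\tau,\qquad a_k(\tau)=a_k\cos\tau-\frac{c_i}{c_k}a_i\sin\tau.\tag{B.3}$$
This preserves $c_i^2a_ia_i^T+c_k^2a_ka_k^T$.

In both cases the contribution of the affected sources to $L$ is, near $0$, a polynomial independent of $\tau$. The new mixing matrix satisfies
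$$A^{-1}A_\tau=I+\tau E+O(\tau^2),\tag{B.4}$$
where $E\ne0$ has zero diagonal. Apply Lemma 5 to the affected part and add the remaining sources. This gives
$$As+e\sim_dA_\tau(s^\circ+A_\tau^{-1}A\mu)+e'.$$
For small $\tau>0$, this contradicts statement 3. ∎

**Proof of Corollary 1.** Under the hypotheses of [1], $W^\circ$ is selected and is separating. Suppose instead that it is selected in model (5) under D1. Then $z=(W^\circ)^{-1}(W^\circ z)+0$ is a second representation, so $W^\circ$ is separating by statement 3. If it is not selected, statement 2 applies. ∎

**Proof of Theorem 3.** There are countably many admissible radii, and finitely many above $\rho_R$. So $\Gamma(R)>0$ almost everywhere, by Theorem 2.

Put $\eta=\varepsilon+\sqrt{\log(4/\alpha)/N}$. We may assume $K\eta<\Gamma(R)$, since the error is at most $1$. In particular $\eta<0.04$.

*The radius.* For the uncorrupted sample, let
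$$S(\rho)=N^{-1}\sum_n\Pr\big(\|z_n\|\le1/(2\rho)\big).$$
Call $\rho\in\{1,\frac12,\dots\}$ *valid* if $S(\rho)\ge3/4$. The assumptions give $S(\rho_R)\ge0.85$. Apply Hoeffding's inequality at $\rho_R$ and at the smallest invalid radius, if there is one. With probability at least $1-\alpha/2$, the observed fraction after any replacement exceeds $0.8$ at the former and is below $0.8$ at the latter. By monotonicity, $\hat\rho$ is then valid and at least $\rho_R$.

Let $\bar\phi=N^{-1}\sum_n\phi_{z_n}=\phi_{As}\cdot N^{-1}\sum_n\phi_{e_n}$. For valid $\rho$ and $\|t\|\le\rho$,
$$\operatorname{Re}\bar\phi(t)\ge\tfrac34\cos\tfrac12-\tfrac14>\tfrac14.$$
So valid radii are admissible. The averaged noise distribution is invariant, and hence $\ell(\bar\phi(t))-\ell(\bar\phi(\omega t))=L_{As}(t)$ on this ball.

*The matrices.* The function $\ell$ is $4$-Lipschitz, and the replacements change $\hat\phi$ by at most $2\varepsilon$. For the matrices computed at a fixed valid radius,
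$$\sum_b\|\hat P_b-P_b\|\le4Z_\rho+8\varepsilon M_0,\qquad Z_\rho=\int|\hat\phi^\circ-\bar\phi|(\rho t)\,\sigma(dt).$$
Here $\hat\phi^\circ$ belongs to the uncorrupted sample. The measure $\sigma$ is the sum of $\sum_b\|\bar\partial\bar\partial^T\kappa_{\zeta_b}\|\,dt$ and its image under $t\mapsto\omega t$, so it has mass $M_0$.

We have $EZ_\rho\le M_0/\sqrt N$, and one observation changes $Z_\rho$ by at most $2M_0/N$. The bounded differences inequality [21] gives
$$\Pr(Z_\rho>M_0/\sqrt N+v)\le\exp\big(-Nv^2/(2M_0^2)\big).$$
Allot failure probability $\alpha2^{-l-2}$ to the radius $2^l\rho_R$, and use $\log(2^{l+2}/\alpha)\le4^l\log(4/\alpha)$. With probability at least $1-\alpha/2$, all valid $\rho\ge\rho_R$ satisfy
$$\sum_b\|\hat P_b-P_b\|\le10M_0\eta\,\rho/\rho_R.$$

*The eigenproblem.* On both events, apply Lemma 4 to $Q_b=A^{-1}\hat P_bA^{-T}$ with
$$\delta=10\sqrt d\,\|A^{-1}\|^2M_0\eta\,\hat\rho/\rho_R.$$
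Then $\delta/\gamma(\hat\rho)\le K\eta/(4\Gamma(R))<1/4$. The diagonalizer of this pair is $\hat WA$, and the bound follows. ∎

**Proof of Corollary 2.** Under D1 the sources are non-degenerate, so $z$ is not concentrated on a proper subspace. Hence $F$ is found after finitely many observations almost surely. The map $z_n\mapsto Mz_n$ sends $F$ to $MF$ and leaves $F^{-1}z_n$ unchanged, which proves equivariance.

Given the scanned observations, the subsequent vectors $F^{-1}z_n$ are i.i.d. from (5) with mixing matrix $F^{-1}A$. By Fubini's theorem, almost every pair of tuning vectors is non-exceptional for almost every $F$. Apply Theorem 3 conditionally, with $R$ large enough. ∎

**Proof of Theorem 4(a).** It suffices to show that $\gamma(\rho)\ge c_1\rho^\nu$ for admissible $\rho$, uniformly near $A$. Since $\rho_R\ge1/(8R)$, this gives $\Gamma(R)\ge c_2R^{-\nu}$, and Theorem 3 applies.

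Let $h_i^{[l]}$ be the homogeneous Taylor term of $h_i$ of degree $l$. It satisfies the hypotheses of Lemma 3(b). Let $p_i^{[l]}$ be its coefficient in (A.1) with $r=2$ and $\rho=1$. We identify a function of $\zeta$ with its pair of values at $\zeta_0,\zeta_1$. Then
$$p_i=\sum_{l=2}^\nu\rho^lp_i^{[l]}+O(\rho^{\nu+1}).$$
Let $l_i\le\nu$ be the first $l\ge2$ with $h_i^{[l]}\ne0$, and fix $i\ne k$.

Suppose $(l_i,l_k)\ne(2,2)$. The argument for Theorem 2 shows that $p_i^{[l_i]}$ and $p_k^{[l_k]}$ are linearly independent functions. For almost all tuning vectors, $|p_i\wedge p_k|$ is therefore of exact order $\rho^{l_i+l_k}$. The ratio in (6) is then of order $\rho^{\max(l_i,l_k)}\ge\rho^\nu$.

Suppose $l_i=l_k=2$. Then $p_i^{[2]}=b_i\chi$ and $p_k^{[2]}=b_k\chi$, where $\chi(\zeta)=\int\kappa_\zeta$ and the constants $b_i,b_k\ne0$ do not depend on $A$. Let $l\ge3$ be the first order at which $h_i$ or $h_k$ has a non-zero term. By the definition of $\nu$, $l\le\nu$. Subtracting $(b_k/b_i)p_i$ from $p_k$ gives
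$$p_i\wedge p_k=\rho^{2+l}\,\chi\wedge\big(b_ip_k^{[l]}-b_kp_i^{[l]}\big)+O(\rho^{3+l}).$$
If the two functions in the last wedge were dependent, Lemma 3(a) would make $b_i\bar\partial^2h_k^{[l]}(u_k)-b_k\bar\partial^2h_i^{[l]}(u_i)$ constant. Both Taylor terms would then vanish by Lemma 3(b), contrary to the choice of $l$. So the ratio in (6) is of order $\rho^l\ge\rho^\nu$ for almost all tuning vectors.

The leading coefficients are continuous in the mixing matrix, and the remainders are locally uniform. This proves the bound near $A$ for $\rho$ below some $\rho_0$. Only finitely many radii remain. Those inadmissible at $A$ stay inadmissible nearby. At the others, $\gamma(\rho)$ is positive at $A$ and continuous in the mixing matrix. ∎

**Proof of Theorem 4(b).** We construct two models that are hard to distinguish. The constants $C_l,c_l$ do not depend on $R$, $N$ or $\varepsilon$.

*The mixing matrices.* The Taylor polynomials of order $\nu-1$ violate the degree condition and have no linear terms. So one of them is zero, or two are non-zero pure quadratics. Choose the corresponding path (B.2) or (B.3), and put $X_\tau=A_\tau s$. Then
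$$L_{X_\tau}(t)-L_{X_0}(t)=O(\|t\|^\nu).\tag{B.5}$$
If $\operatorname{err}(W,A)<c_3\tau$, then after permuting and scaling rows, $WA=I+O(c_3\tau)$. By (B.4), $WA_\tau=I+\tau E+O(c_3\tau+\tau^2)$. Hence, for a sufficiently small $c_3$ and all small $\tau>0$, no $W$ has error below $c_3\tau$ at both $A$ and $A_\tau$.

*The noises.* Let $f(x)\propto(1+\|x\|^2)^{-d-1}$ be a probability density on $\mathbb C^d$, with characteristic function $\phi_f$. Each derivative of $f$ is bounded in modulus by a multiple of $f$, and
$$\big(2(1+\|y\|^2)\big)^{-d-1}\le f(x-y)/f(x)\le\big(2(1+\|y\|^2)\big)^{d+1}.\tag{B.6}$$

Let $T_\tau$ be the Taylor polynomial of $\phi_{X_0}/\phi_{X_\tau}$ of order $\nu-1$. Its coefficients are smooth in $\tau$, and $T_0\equiv1$, $T_\tau(0)=1$, $T_\tau(-t)=T_\tau(t)^*$. By (B.5), also $T_\tau(\omega t)=T_\tau(t)$.

Let $f_{\tau,r}$ have Fourier transform $T_\tau(rt)\phi_f(t)$. It equals $f$ plus a real combination of derivatives of $f$ with coefficients $O(r)$. For small $r$ it is therefore an invariant probability density between $f/2$ and $2f$.

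Choose $B$ so that $f$ gives mass at least $0.95$ to $\|x\|\le B$, and put $r=B/R$. In model $\tau$, let $re$ have density $f_{\tau,r}$. For $R\ge R_1$ this is an invariant noise of level $R$.

*Their distance.* The density of $rz$ in model $\tau$ is $q_{\tau,r}(x)=Ef_{\tau,r}(x-rX_\tau)$. By (B.6) and the moment assumption, each of its derivatives in $(\tau,r)$ is bounded by a multiple of $f(x)$, uniformly for small $\tau,r$. Also $q_{0,r}\ge c_4f$.

For fixed $t$, its Fourier transform is
$$T_\tau(rt)\phi_{X_\tau}(rt)\phi_f(t)=\big(\phi_{X_0}(rt)+O(r^\nu)\big)\phi_f(t).$$
So the $r$-derivatives of $q_{\tau,r}$ of order below $\nu$ at $r=0$ do not depend on $\tau$. Taylor's formula in $r$, applied to $\partial_\tau q_{\tau,r}$ and integrated over $\tau$, gives
$$|q_{\tau,r}-q_{0,r}|\le C_1\tau r^\nu f.$$
For one observation, the total variation distance is thus at most $C_2\tau R^{-\nu}$, and the $\chi^2$ divergence is at most $C_2\tau^2R^{-2\nu}$.

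*Conclusion.* Take $\tau=c_5\min\{1,R^\nu(\varepsilon+N^{-1/2})\}$ with $c_5$ small, so that $A_\tau\in\mathcal A$.

If $\varepsilon\le N^{-1/2}$, the two sample distributions have total variation distance at most $\frac12\sqrt{(1+\chi^2)^N-1}\le1/4$.

If $\varepsilon>N^{-1/2}$, couple the observations optimally. The expected number of mismatches is at most $\varepsilon N/4$. By Markov's inequality, the adversary can turn one sample into the other with probability at least $3/4$.

In both cases the observed samples are within total variation distance $1/4$. Every estimator therefore has error at least $c_3\tau$, with probability at least $3/8$, in one of the two models. ∎

**Proof of Theorem 5.** As in the proof of Theorem 3, with probability tending to one $\hat\rho$ lies in a fixed finite set of valid radii. At each of them $\hat M_r=M_r+O_P(N^{-1/2})$ for every fixed $r$, where $M_r$ is computed from $L_z$. It suffices to treat one such radius.

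The Gaussian term adds a polynomial of degree at most $2$ to $L_z$, which contributes nothing for $r\ge3$. By (A.1), the columns of $M_r$ are values of $\sum_ip_i(\zeta)a_i^{\otimes r}$.

*The functions $p_i$ are linearly independent.* A relation would give $\sum_ic_i(\bar\partial^rh_i)(a_i^Ht)=0$ near $0$, say with $c_1\ne0$. For each $i>1$, choose $v_i$ with $v_i^Ha_i=0$ and $v_i^Ha_1\ne0$. Applying $\prod_{i>1}(v_i^H\bar\partial)$ leaves $\bar\partial^{r+m-1}h_1=0$. By Lemma 3(b), this contradicts $\deg s_1=\infty$.

It follows, by analyticity, that for almost all draws the column space of $M_r$ is $\operatorname{span}\{a_i^{\otimes r}\}$. Its dimension $m_r$ is estimated correctly with probability tending to one.

*The stopping rule.* Scale the $a_i$ so that $x^Ta_i=1$. Then $m_r$ is the dimension of the space of restrictions of homogeneous degree-$r$ polynomials to the $m$ distinct points $a_i$. Multiplication by $x^Ta$ shows that these spaces increase with $r$. If two consecutive ones coincide, that space is closed under multiplication by coordinates. It then contains all polynomial restrictions and has dimension $m$. So the rule stops at a fixed $r$ with $m_r=m$, where $V=(a_1^{\otimes r}\cdots a_m^{\otimes r})$ has full column rank.

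*The directions.* For the population matrices, $U_k=V\operatorname{diag}_i([a_i]_k)\,T$ with $T$ invertible. Hence $E_k=T^{-1}\operatorname{diag}_i([a_i]_k)\,T$. The eigenvalues $y^Ta_i$ are distinct for almost all $y$, so step (c′) returns the $a_i$. The output does not depend on the basis of the singular subspace. That subspace, the pseudo-inverse and the simple eigenprojections are smooth near their population values, which gives the stated rate.

*The converse.* Let $h$ be the polynomial of a source of finite degree. Take $a_i=(1,w_i,0,\dots,0)^T$, with the $w_i$ in disjoint open discs. The map $(w_1,\dots,w_m)\mapsto\sum_ih(a_i^Ht)$ is continuous into a space of polynomials whose dimension does not depend on $m$. By invariance of domain, it is not injective for large $m$. Lemma 5 completes the proof. ∎
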